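# Excitatory Networks of Leaky Integrate-and-Fire Neurons under Poisson Stimulation: Universality and the Minimal Lag

Claude

*Autonomous unpublished manuscript*

*Abstract* — We study finite feedforward networks of identical leaky integrate-and-fire neurons with decay time τ and no refractory period. All impulses are excitatory, have the same height $h$ and travel without delay; coincident impulses act one after another. Multiple connections and Poisson background stimulation are allowed, and the threshold $V_0>h$ is not a multiple of $h$. We prove that these networks approximate in the mean, impulse for impulse, every causal time-invariant transform of a stationary input, provided that the intensities are finite. The least time lag for which this holds is zero if $V_0>2h$, and is $\tau\ln\frac{h}{V_0-h}$ if $V_0<2h$. The same networks approximate every stationary stream of finite intensity in distribution, and every continuous input–output intensity curve on a bounded range.

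## I. INTRODUCTION

When the output of one neuron becomes the input of the next, which streams of impulses can arise? For a single leaky integrate-and-fire (LIF) neuron with Poisson input of finite amplitude [1], exact results are available, see e.g. [2]–[4]. Kravchuk [3] treats an arbitrary threshold by dividing the voltage range into zones. One motive given there for keeping the amplitude finite is to obtain a theory in which outputs can be used as inputs.

The output of a neuron is not Poisson, however, and pooling many outputs does not repair this [5]. One would therefore like to know a class of streams, or a property of streams, which survives the passage through a network. Lansky, Polito and Sacerdote [6] study this consistency problem for the tails of interspike intervals. For the neuron of [3] there are natural candidates. As every impulse is excitatory, one may expect that more input gives more output. In the absence of feedback and delays, one may expect restrictions on the memory of the output.

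We show that, for networks of unrestricted size, no such restriction survives approximation. If $V_0/h>1$ is not an integer, feedforward networks of copies of this one neuron, supplied with Poisson background, approximate every causal transform of a stationary input. Only one obstruction remains: a neuron which can be triggered by two impulses needs a positive time lag. We find this lag exactly.

Earlier universality theorems for spiking neurons use additional means. Maass [7] builds clocks and logical gates with inhibition, adjustable delays and feedback. Maass and Markram [8] approximate filters with fading memory by attaching a general readout to a circuit. Neuman, Dold and Petersen [9] use positive weights, but treat single spikes and add affine encoders and decoders. The closest result is that of Hundrieser, Tuchel, Kong and Schmidt-Hieber [10]. They represent exactly, with size bounds, causal maps of finite memory which depend only on the order of the input impulses. They use negative weights, and show that in their setting, which has no background, these cannot be avoided. Our result is approximate and gives no size bound. It needs no negative weights, delays, readout or external clock, and it requires neither continuity nor finite memory of the transform.

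The zones are taken from [3], and the general plan of a clocked spiking circuit goes back to [7]. Chains of non-leaky counting units are classical, see e.g. [11], and paradoxical effects of input timing were observed in [12]. The main work below is to obtain a clock from Poisson noise, and to measure an arbitrary input with neurons that can be neither inhibited nor put into a known state.

## II. PROBLEM STATEMENT

### A. *The network*

We measure voltage in units of $h$ and time in units of τ. Throughout, $b=V_0/h>1$ is not an integer, and $N=[b]+1\ge2$, where $[\cdot]$ is the integer part.

The voltage $V\in[0,b)$ of a neuron decays as $e^{-t}$ between impulses. An impulse adds 1 to $V$. If the result is at least $b$, the neuron emits an impulse and $V$ is set to 0. Coincident impulses are processed one after another, as if separated by vanishing gaps, so a neuron may emit several impulses at one moment.

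A *stream* is a locally finite counting measure on the time axis. We write $X(s,t]$ for the number of impulses of $X$ in $(s,t]$.

A *network* is a finite directed graph without cycles, with multiple edges allowed. A connection of *weight* $w$ consists of $w$ parallel edges. Each edge transmits every impulse instantly. The source nodes carry the input streams $X_1,\dots,X_p$ and finitely many *background* streams. The latter are independent Poisson streams of constant intensities, independent of the input. All other nodes are neurons, and one of them gives the output $Z$. The network starts at time 0 from an arbitrary fixed state.

### B. *Causal transforms*

Let $X=(X_1,\dots,X_p)$ be jointly stationary, with finite intensities. A stream $Y$ of finite intensity is a *causal transform* of $X$ if $(X,Y)$ is stationary and, for every $t$, the restriction of $Y$ to $(-\infty,t]$ is almost surely a measurable function of the restriction of $X$ to $(-\infty,t]$. For example, $Y$ may come from any circuit with inhibition, feedback and delays, provided its stationary output has finite intensity and is determined by the past input.

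We call $Y$ *reproducible with lag* $\ell\ge0$ if for every $\varepsilon>0$ there are a network and a time $t_0$ such that, for any initial state,

$$\mathbb E\,|Z(I+\ell)-Y(I)|\le\varepsilon \tag{1}$$

for all intervals $I=(s,t]$ with $s\ge t_0$ and $t-s\le1$. Such intervals will be called *late*.

Condition (1) compares realizations. If time is cut into bins of width $\delta\le1$, and the impulses of $Y$ and of the shifted $Z$ are paired within bins, then on average at most $\varepsilon/\delta$ impulses per unit time remain unpaired.

### C. *Results*

Put

$$\alpha=\ln\frac{N-1}{b-1}>0,\qquad \ell_0=\begin{cases}\alpha,&N=2,\\0,&N\ge3.\end{cases}$$

**Theorem 1.** (a) If $\ell\ge\ell_0$, every causal transform of every stationary input of finite intensity is reproducible with lag $\ell$.

(b) If $N=2$, there is a causal transform of two independent Poisson streams which is not reproducible with any lag $\ell<\ell_0$.

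**Theorem 2.** Let $Y$ be any stationary stream of finite intensity, let $I_1,\dots,I_r$ be bounded intervals, and let $\varepsilon>0$. There is a network with background streams only such that, for all large $t$, the distributions of $(Z(t+I_i))_{i\le r}$ and $(Y(I_i))_{i\le r}$ differ by at most ε in total variation.

**Theorem 3.** Let $\varphi:[0,\lambda_1]\to[0,\infty)$ be continuous, and let $\varepsilon>0$. There is one network such that, under Poisson input of any intensity $\lambda\le\lambda_1$,

$$|\mathbb E Z(t,t+1]-\varphi(\lambda)|\le\varepsilon\quad\text{for all large }t.$$

The function φ may be decreasing. This effect is lost if one assumes that every edge carries an independent Poisson stream. Under that assumption all intensities increase with λ, because extra impulses can only advance the first passage from rest.

## III. THE METHOD

### A. *Zones as digits*

Put $f=b-N+1\in(0,1)$ and $R_0=\ln(b/f)$. In the notation of [3], $\alpha=T_N^{N-1}$ and $R_0=\tilde T_2$. Note that $R_0\ge\alpha$.

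Give a neuron the *digit* 0 if $V<f$, and the digit $z\in\{1,\dots,N-1\}$ if $f+z-1\le V<f+z$. These are the zones of [3], with the two lowest merged. An impulse raises the digit by 1 modulo $N$, and the neuron fires exactly when the digit passes from $N-1$ to 0. The decay can only lower the digit.

In particular, a neuron whose connections all have weight $N$ emits exactly the sum of the streams connected to it. We call it a *relay*.

A *counter of modulus* $M=N^j$ is a chain of $j$ neurons joined with weight 1. Its *content* is $\sum_i z_iN^{i-1}$, where $z_i$ is the digit of the $i$-th neuron. The input enters the first neuron, and the output $O$ leaves the last.

**Lemma 1.** For any initial state of a counter, the following hold.

(a) An impulse raises the content by 1 modulo $M$, and the counter fires exactly when the content passes from $M-1$ to 0. The decay can only lower the content. Hence, from content $c$, $k$ impulses produce at most $[(c+k)/M]$ output impulses.

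(b) If an impulse at time $s$ finds content 0, the decay causes no loss of content during $[s,s+\alpha]$. From any content, $M$ impulses within time α make the counter fire.

(c) After time $R_0$ without input the content is 0. If at most $B\ge1$ impulses arrive during $(t-2R_0,t]$, the content at time $t$ is less than $2NB$.

(d) If the input is $wA+U$, where $A$ and $U$ are streams and $w\le M$, then

$$O(s,t]\le 2A(s-2R_0,t]+\frac{4N}{M}\,U(s-2R_0,t]. \tag{2}$$

*Proof.* Part (a) is addition with carry.

(b) If a neuron has received $k\le N-1$ impulses within the last α units of time without firing, then

$$V\ge ke^{-\alpha}=k-\frac{k(1-f)}{N-1}\ge f+k-1,$$

so its digit is at least $k$. Thus any $N$ impulses within time α fire a neuron. Applying this along the chain gives the second claim. For the first, let $k$ be the number of impulses a neuron has received since time $s$ or since its last firing, whichever is later. Its digit is at most $k$, and during $[s,s+\alpha]$ it is at least $k$. So the digit does not change between impulses.

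(c) The first claim follows from $be^{-R_0}=f$. For the second, choose $i\ge0$ with $B\le N^i<NB$. We may assume $i<j$. By (a), the neurons after the $i$-th receive at most one impulse from outside their group during $(t-2R_0,t]$. If none comes in the second half of this interval, their digits at $t$ are 0. Otherwise their digits are 0 at $t-R_0$, and they contribute at most $N^i$ to the content at $t$. The first $i$ neurons contribute less than $N^i$.

(d) Let $a$ and $u$ be the two counts on the right of (2). By (a), $O(s,t]\le a+\lceil u/M\rceil$. This proves (2) if $u>M/(3N)$, and also if $u\le M/(3N)$ and $a\ge1$. The case $a=u=0$ is trivial. If $a=0$ and $1\le u\le M/(3N)$, then by (c) the content stays below $2Nu+u\le M$, and there is no output. ∎

### B. *The lower bound on the lag*

We prove Theorem 1(b). Let $N=2$ and $\ell<T<\alpha$. Consider a neuron with a given voltage at time $t$ and with input $A$. By Lemma 1(b), its output satisfies

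$$O(t,t+x]=\Big[\frac{A(t,t+x]+z}{2}\Big],\qquad 0\le x\le T,$$

where $z$ is the digit found by the first impulse after $t$. An earlier first impulse finds a digit at least as large. Hence, if the function $x\mapsto A(t,t+x]$ is increased on $[0,T]$, the function $x\mapsto O(t,t+x]$ does not decrease. By induction along the network, deleting input impulses in $(t,t+T]$ cannot increase $Z(t,t+T]$.

Let $X_1,X_2$ be independent Poisson streams of intensity 1. Let $Y$ consist of those impulses of $X_1$ whose time $u$ satisfies $X_2(u-1,u]=0$. Put $\zeta=Z(t,t+T]$, $\chi=Y(t-\ell,t+T-\ell]$ and $\Delta=\mathbb E|\zeta-\chi|$. Let $\zeta^\circ,\chi^\circ$ be the same counts after the impulses of $X_2$ in $(t,t+T]$ have been deleted. Then $\zeta^\circ\le\zeta$, while

$$\mathbb E\chi^\circ-\mathbb E\chi=\int_0^{T-\ell}\big(e^{-\max(1-x,0)}-e^{-1}\big)\,dx=:c_0>0.$$

The event $X_2(t,t+T]=0$ has probability $e^{-T}$ and is independent of $(\zeta^\circ,\chi^\circ)$. On this event $(\zeta,\chi)=(\zeta^\circ,\chi^\circ)$. Therefore $\mathbb E|\zeta^\circ-\chi^\circ|\le e^T\Delta$, and

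$$c_0\le\mathbb E\zeta^\circ-\mathbb E\zeta+(1+e^T)\Delta\le(1+e^T)\Delta .$$

This holds for every network and every $t\ge0$. Since (1) would give $\Delta\le\lceil T\rceil\varepsilon$ for large $t$, it fails for small ε. ∎

### C. *Delaying a Poisson stream*

The connections have no delays, but the window α and the law of large numbers supply them.

**Lemma 2.** Let $\rho,\varepsilon>0$, and let $d_1,\dots,d_r$ be real. There are a network with background streams only, having outputs $C_1,\dots,C_r$, and a Poisson stream $S$ of intensity ρ, determined by the background, such that

$$\mathbb E|C_i(I+d_i)-S(I)|\le\varepsilon$$

for all $i$, all late $I$ and any initial state.

*Proof.* Shifting $S$ adds a constant to all $d_i$, so we may assume that they are positive. Take $S=S_1+\dots+S_K$, with background streams $S_k$ of intensity $\rho/K$. It suffices to treat one delay $d>0$ and to show that every large $K$ will do. Write $d=qa$, with $q$ an integer and $0<a<\alpha$.

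*The delay element.* It consists of $n$ counters of modulus $M\ge N^2$, called *gates*, and a counter of modulus $M'$, called the *collector*. Each gate receives the input $U$ of the element with weight $N-1$. The $i$-th gate also receives, with weight $M-N+1$, its own background stream $P_i$ of intensity $\Lambda/n$, where $\Lambda=M'/(\alpha+a)$. All gates feed the collector with weight 1.

Put $P=\sum_iP_i$. Two applications of (2) bound the output of the collector:

$$O(s,t]\le\xi+\frac{16N^3n}{M}\,U(s-4R_0,t],\qquad \xi=\frac{8N}{M'}\,P(s-4R_0,t]. \tag{3}$$

For $t-s\le1$ we have $\mathbb E\xi^2\le c_1^2$, where $c_1$ depends only on $b$, because $\Lambda/M'\le1/\alpha$.

*Its precision.* Fix $0<\gamma<\min(a,\alpha-a)$. Choose $R\ge R_0$ so large that $v_*=be^{R_0-2R}$ satisfies

$$(N-1+v_*)\,e^{-\alpha-\gamma/2}<b-1. \tag{4}$$

For large $t$, write $J(T)=(t-T,t+T]$. Let $T_1>2R$ and $\varepsilon'>0$ be given, and let $U$ be independent of the $P_i$. We claim that $M'$ and $n$ can be chosen so that, for every $M$ and every $T\in(2R,T_1]$, the following hold with probability at least $1-\varepsilon'$ given $U$.

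1. If $U$ has no impulse in $J(T)$, then $O$ has none in $J(T-R)$.
2. If $U$ has exactly one impulse in $J(T)$, at a time $u\in J(T-2R)$, then $O$ has exactly one in $J(T-R)$, within γ of $u+a$.

Except with probability $(2T_1\Lambda)^2/n$, each $P_i$ has at most one impulse in $J(T)$. Assume this. Each impulse of $U$ or $P_i$ brings a volley of fewer than $M$ impulses to the gate. By Lemma 1(c), such a volley cannot fire the gate after a quiet time $R_0$. This proves 1.

In case 2, it also shows that after time $t-T+R_0$ a gate can fire only if its background impulse has a time $v$ with $|u-v|\le R_0$. For such a gate, the first of the two volleys finds content 0 and all voltages at most $v_*$. The two volleys contain $M$ impulses together. So the gate fires at most once, and only at time $\max(u,v)$.

If $|u-v|\le\alpha$, it does fire, by Lemma 1(b). If $|u-v|>\alpha+\gamma/2$, it does not. Indeed, the first volley leaves one neuron with digit $N-1$ and voltage at most $N-1+v_*$. This is the first neuron if $u<v$, and the second if $v<u$. By (4), this digit drops before the other volley arrives.

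The collector therefore receives nothing during $(t-T+R_0,u)$, and has content 0 just before $u$. For $0\le x\le\alpha$, the number of impulses it receives during $[u,u+x]$ lies between $P[u-\alpha,u+x]$ and $P[u-\alpha-\gamma/2,u+x]$. From $u$ to the end of $J(T)$ it receives at most $P[u-\alpha-\gamma/2,u+\alpha+\gamma/2]$. As $M'\to\infty$, with probability tending to 1,

$$P[u-\alpha-\tfrac\gamma2,\,u+a-\gamma]<M'<P[u-\alpha,\,u+a+\gamma],$$

$$P[u-\alpha-\tfrac\gamma2,\,u+\alpha+\tfrac\gamma2]<2M'.$$

Now 2 follows from Lemma 1(a),(b). Taking first $M'$ and then $n$ large proves the claim.

*The delay line.* Pass each $S_k$ through its own chain of $q$ elements, with final output $C^k$, and add the $C^k$ by a relay to obtain $C$. All elements except the last in each chain use gates of modulus $N^2$. Put

$$T_0=d+1+(q+2)R,\qquad T_1=T_0+q(R+\alpha)+2R .$$

Let $I=(s,t]$ be late, and suppose that $S_k$ has at most one impulse in $J(T_1)$. If it has none in $J(T_0)$, apply 1 along the chain, starting from $T=T_0$. Otherwise apply 2 along the chain, starting from $T=T_1$. In both cases, except with probability $q\varepsilon'$, the difference $|C^k(I+d)-S_k(I)|$ is at most the number of impulses of $S_k$ within $q\gamma$ of the ends of $I$.

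On the exceptional events we use (3) for the last element. Its ξ is independent of $S_k$, so

$$\mathbb E\big[\xi+S_k(I);\ S_k(J(T_1))\ge2\big]\le(c_1+1)(2\rho T_1/K)^2 .$$

On the event of probability $q\varepsilon'$ we use the Cauchy–Schwarz inequality. Finally, a neuron emits no more impulses than it receives. So the mean of the last term in (3) is at most $c_2/M$, where $c_2$ depends neither on $t$ nor on the modulus $M$ of the last element. Summing over $k$ gives

$$\mathbb E|C(I+d)-S(I)|\le4q\gamma\rho+\frac{4(c_1+1)\rho^2T_1^2}{K}+K(c_1+\rho+1)\sqrt{q\varepsilon'}+\frac{Kc_2}{M}.$$

The four terms are made small by choosing γ, $K$, $\varepsilon'$ and $M$, in this order. ∎

### D. *Counting the input impulses*

In this subsection and the next, we suppose that *clock lines* are available, each carrying one impulse at a time of our choice. Fix $0<\delta<\alpha/2$ and the $m$ *bins* $(-i\delta,-(i-1)\delta]$, $i=1,\dots,m$. Fix also an integer $B\ge1$ and $0<\kappa<\delta$, and put

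$$Q=3NB,\qquad\kappa_\nu=\frac{\nu+1}{Q+2}\,\kappa,\quad\nu=0,\dots,Q.$$

A counter exposed to an unknown stream has an unknown content. We therefore read its content twice and subtract.

A *probe at time* $y$ consists of $M-Q$ impulses at $y+\kappa_0$, followed by single impulses at $y+\kappa_1,\dots,y+\kappa_Q$. It is supplied by $Q+1$ clock lines. The *sampler* for a stream $W$ and a bin $(y,y+\delta]$ is a counter of modulus $M\ge2Q$. It receives $W$ with weight 1, and probes at $y$ and $y+\delta$.

**Lemma 3.** Let $H>m\delta+\kappa$. Suppose that during $(-H-2R_0,H]$ the sampler receives only $W$ and its two probes, and that $W$ has

- at most $B$ impulses in $(y-2R_0,y+\delta]$,
- no impulses in $[y,y+\kappa]$ or $[y+\delta,y+\delta+\kappa]$,
- fewer than $M/(4N)$ impulses in $(-H-2R_0,H]$.

Then, for any initial state, the sampler fires exactly twice in $(-H,H]$. It is triggered by the ν-th single impulse of the first probe and by the $\nu'$-th of the second, where

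$$\nu-\nu'=W(y,y+\delta]. \tag{5}$$

This remains true if each clock impulse is displaced by less than $\kappa/(2Q+4)$.

*Proof.* By (2) with $A=0$, there is no output in $(-H,y]$. By Lemma 1(c), the content at $y$ is some $c<2NB$. By Lemma 1(a),(b), the first probe fires the counter, but not before its $(M-c)$-th impulse. This firing is thus caused by a single impulse, with number $\nu\ge Q-c>B$.

The content is now 0, and none is lost until the second probe ends, because $\delta+\kappa<\alpha$. Put $x=W(y,y+\delta]\le B$. The next firing occurs when

$$(Q-\nu)+x+(M-Q)+\nu'=M,$$

that is, at $\nu'=\nu-x\ge1$. After the second probe the content is less than $Q\le M/2$, so the remaining impulses of $W$ cannot fire the counter.

The allowed displacements preserve the order of the probe impulses and keep them inside the two intervals free of $W$, so the same argument applies. ∎

### E. *Reading the counts*

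Take one sampler for each bin and each of $p+1$ streams. Let $G$ be a function of the array of all bin counts, with values in $\{0,1,\dots,g\}$. Let $\ell>\ell_0+2\kappa$. We construct a *decoder*, fed by the samplers and by clock lines, with outputs $D_1,\dots,D_g$. Starting from rest, $D_r$ will emit one impulse at time ℓ if $G\ge r$, and nothing otherwise.

Each of the following operations is performed by one neuron.

*Separation.* A neuron receiving the output of a sampler with weight 1, and $N-1$ clock impulses at $y$, fires only at the first impulse of the sampler. With $N-2$ clock impulses instead, it fires only at the second.

*Conjunction.* Let two lines carry at most one impulse each, at times less than α apart. A neuron receiving them with weights $N-1$ and 1 fires exactly when both impulses are present, at the later of the two times.

For the next two operations, a line of weight 1 carries one impulse at a time $u$, and θ is a fixed time with $0<|u-\theta|<\kappa$.

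*Test of* $u<\theta$. Add $N-1$ clock impulses at $\theta-\alpha$. At time $u$ the voltage jumps to $(b-1)e^{\theta-u}+1$, which exceeds $b$ exactly when $u<\theta$.

*Test of* $u>\theta$. For $N=2$, add one clock impulse at $\theta+\alpha$. It brings the voltage to $(b-1)e^{u-\theta}+1$. For $N\ge3$, add $N-2$ clock impulses at $\theta-a'$ and one at $\theta+\kappa$, where

$$(N-2)e^{-a'}=(b-1)e^{\kappa}-1 .$$

A solution $a'>0$ exists, since $b>2$ and $\kappa<\alpha$. The last impulse brings the voltage to $b+e^{-\kappa}(e^{u-\theta}-1)$. In both cases the neuron fires exactly when $u>\theta$. This test is the source of the lag $\ell_0$.

We separate the two impulses of each sampler. To each of them we apply both tests, with θ running over the midpoints of the $Q+2$ equal parts of its probe interval. Each possible value of ν or $\nu'$ is then identified by two positive answers.

All answers appear before $\ell_0+2\kappa$, at times known to within κ. Repeated conjunction with clock lines, in steps shorter than α, postpones every positive answer to time ℓ. For each possible list of the pairs $(\nu,\nu')$, we form the conjunction of the corresponding answers. Exactly one of these conjunctions fires, and by (5) its list determines all the bin counts. We let $D_r$ be a relay collecting the lists whose differences $\nu-\nu'$ are nonnegative and give $G\ge r$.

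Neither the decoder nor the clock times depend on $M$.

**Lemma 4.** For all small enough $\eta>0$ the following holds. If the initial voltages of the decoder are at most η, and each impulse entering it is displaced by at most η, then each of its neurons emits the same number of impulses as before, displaced by at most η.

*Proof.* There are finitely many unperturbed runs, and in none of them does an impulse bring a voltage exactly to $b$. Consider one neuron whose input impulses are displaced by at most η. Its $i$-th arrival time, in increasing order, also moves by at most η. As long as the earlier firing decisions are unchanged, the voltage after the $i$-th impulse depends continuously on the arrival times and the initial voltage. By induction on $i$, all decisions are unchanged for small η. The outputs occur at arrival times, so they too move by at most η. Induction along the network completes the proof. ∎

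### F. *Assembling the network*

Let $S$ be a Poisson stream of intensity ρ, independent of $X$. For $\sigma\in S$, let $S^\sigma$ be $S$ with the impulse σ removed. Let $\omega(\sigma)$ be the array of counts of $X_1,\dots,X_p,S^\sigma$ in the bins shifted by σ. Denote by $Y_G$ the stream which has $G(\omega(\sigma))$ impulses at each $\sigma\in S$.

We will use the Mecke formula [13, Ch. 4]: for measurable $F\ge0$,

$$\mathbb E\sum_{\sigma\in S}F(\sigma,S^\sigma,X)=\rho\int\mathbb E\,F(\sigma,S,X)\,d\sigma. \tag{6}$$

**Lemma 5.** Fix the bins, $G$, ρ, $\lambda_1<\infty$, $\ell>\ell_0$ and $\varepsilon>0$. There are a network and a stream $S$ as above, determined by its background, such that

$$\mathbb E|Z(I+\ell)-Y_G(I)|\le\varepsilon$$

for all late $I$, any initial state, and every stationary input of total intensity at most $\lambda_1$.

*Proof.* The network has $K$ modules, each with its own samplers and decoder. For each module, an independent copy of the network of Lemma 2 provides a Poisson stream $S_k$ of intensity $\rho/K$ and the clock lines. These lines approximate the shifts of $S_k$ by all the clock times used above, and by 0 and ℓ. The line with shift ℓ is denoted by $C^k$. We put $S=\sum_kS_k$ and call its impulses *triggers*.

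Module $k$ samples $X_1,\dots,X_p$ and the sum of the lines with shift 0 from the other modules. Each output $D_r$ of its decoder enters a separate *final counter* of modulus $M''$ with weight 1. This counter also receives $C^k$ with weight $M''-1$. Let $Z_k$ be the sum of the outputs of these $g$ counters. A relay forms $Z=\sum_kZ_k$.

For $I=(s,t]$ put $I'=(s-2R_0,t]$. By (2), whatever the decoders do,

$$Z_k(I+\ell)\le2g\,C^k(I'+\ell)+\psi_k,\qquad\sum_k\mathbb E\psi_k\le c_3/M''. \tag{7}$$

Here $\psi_k$ is $4N/M''$ times the number of decoder output impulses in $I'+\ell$. The constant $c_3$ depends on $\lambda_1$ and on the rest of the network, but not on $M''$ or $I$.

*Good triggers.* Given $B$ and $\kappa<\min(\delta,(\ell-\ell_0)/2)$, choose $\eta<\min(1,\kappa/(2Q+4))$ small enough for Lemma 4. Choose $H_0\ge\ell+2R_0+3$ so that all bins, probe intervals and clock times lie in $(-H_0+1,H_0-1)$ and $H_0>m\delta+\kappa$. Put

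$$H=H_0+\ln(b/\eta),\qquad H_1=2H+2R_0+2 .$$

Call a trigger $\sigma\in S_k$ *good* if the stream $X_1+\dots+X_p+S^\sigma$, with time counted from σ, has

1. at most $B$ impulses in $(-m\delta-2R_0-1,1]$,
2. no impulse within $2\kappa$ of an end of a bin,
3. fewer than $M/(4N)$ impulses in $(-H-2R_0-1,H+1]$,

and if $S_k$ has no other impulse within $H_1$ of σ. By (6) and Markov's inequality, the bad triggers have intensity at most $\rho\beta$, where

$$\beta=(\lambda_1+\rho)\Big(\frac{m\delta+2R_0+2}{B}+4\kappa(m+1)+\frac{4NH_1}{M}\Big)+\frac{2\rho H_1}{K}. \tag{8}$$

*Accurate clocks.* Cut $(t-2H_1,t+2H_1]$ into cells of length at most η. Let $\mathcal A$ be the event that, in every cell, every clock line has as many impulses as the shift of $S_k$ which it approximates. With the preceding parameters fixed, $\mathbb P(\mathcal A^c)\to0$ as the error in Lemma 2 tends to 0.

Put $I^+=(s-2R_0-1,t+1]$. Suppose that $\mathcal A$ holds and that $\sigma\in S_k\cap I^+$ is good, and count time from σ. During $(-H-2R_0,H]$, each clock line of module $k$ carries exactly one impulse, within η of its nominal time. Conditions 1–3 imply the hypotheses of Lemma 3 for all its samplers. Condition 2 also ensures that the displacement of the impulses of $S^\sigma$ changes no bin count.

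The decoder thus receives nothing during $(-H,-H_0]$, so its voltages at $-H_0$ are at most η, and Lemma 4 applies. The final counters have content 0 just before $\ell-\eta$. Since $2\eta<\alpha$, each fires exactly when its line $D_r$ does. Therefore the output $Z_k$ in $(-H,H]$ consists of exactly $G(\omega(\sigma))$ impulses, all within η of ℓ.

*The error.* In the situation just described, σ is the only trigger of module $k$ in $I^+$, and $I+\ell\subset\sigma+(-H,H]$. The module then contributes no error unless σ lies within η of an end of $I$, in which case it contributes at most $g$.

If $\mathcal A$ holds and module $k$ has no good trigger in $I^+$, then by (7) it contributes at most $2gS_k(I^+)+\psi_k$. Here $S_k(I^+)$ counts only bad triggers. On $\mathcal A^c$ we use (7) directly. Altogether,

$$\mathbb E|Z(I+\ell)-Y_G(I)|\le4g\rho\eta+2g\rho(2R_0+3)\beta+\mathbb E\Big[2g\sum_kC^k(I'+\ell)+gS(I);\ \mathcal A^c\Big]+\frac{c_3}{M''}.$$

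Choose $B$ and κ to make the first two terms of (8) small. Then choose η, which fixes $H_1$, and then $M$ and $K$. This makes the first two terms above as small as we wish. The third term tends to 0 with the error in Lemma 2, because $\sum_kC^k(I'+\ell)-S(I')\to0$ in mean and $\mathbb P(\mathcal A^c)\to0$. Finally choose $M''$. All bounds are uniform in the input, the initial state and late $I$. ∎

### G. *Arbitrary transforms, streams and intensity curves*

*Proof of Theorem 1(a).* Let $Y$ have intensity μ, and first let $\ell>\ell_0$. Take a Poisson stream $S$ of intensity ρ, independent of $X$. Let $\tilde Y$ be obtained by postponing each impulse of $Y$ to the next impulse of $S$. If $x^*$ denotes the last impulse of $S$ not later than $x$, then $\tilde Y(s,t]=Y(s^*,t^*]$. Hence

$$\mathbb E|\tilde Y(I)-Y(I)|\le2\mu/\rho,$$

which is at most ε for large ρ.

The integrable variable $F=Y(0^*,0]$ is determined by $X$ and $S$ on $(-\infty,0]$. Their counts in the bins of width $2^{-j}$ covering $(-j,0]$ generate, as $j$ grows, an increasing sequence of σ-fields whose union generates this past. By martingale convergence, truncation and rounding, there are bins with $\delta<\alpha/2$ and a bounded nonnegative integer function $G$ of the counts such that $\mathbb E|G-F|\le\varepsilon/\rho$.

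By (6) and stationarity, $\mathbb E|Y_G(I)-\tilde Y(I)|\le\varepsilon$. Lemma 5 now gives (1), with $3\varepsilon$ in place of ε.

For $\ell=\ell_0$, use the network for the lag $\ell_0+\varepsilon$. This adds at most $2\mu\varepsilon$ to the error. ∎

*Proof of Theorem 2.* Streams form a standard Borel space. So there is a measurable map Ψ which sends a uniform variable on $(0,1)$ to a stream distributed as $Y$. Let $X_1$ and $X_2$ be independent Poisson streams, of intensities $\varepsilon'$ and 1. For $\sigma\in X_1$, let $x_\sigma$ be the time elapsed since the last impulse of $X_2$. Given $X_1$, each $e^{-x_\sigma}$ is uniform.

From each $\sigma\in X_1$ until the next impulse of $X_1$, let $Y'$ coincide with $\Psi(e^{-x_\sigma})$ shifted by σ. Then $Y'$ is a causal transform of $(X_1,X_2)$, with the same intensity as $Y$. Given $X_1$, it is distributed as $Y$ on any interval free of impulses of $X_1$. For small $\varepsilon'$, an interval containing all the $I_i$ is free with probability close to 1. It remains to apply Theorem 1(a) to $Y'$, and to regard $X_1,X_2$ as background. Since counts are integers, (1) also bounds the probability that they differ. ∎

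*Proof of Theorem 3.* Apply Lemma 5 with $p=1$ and

$$G=\big[\rho^{-1}\varphi(\min(x/L,\lambda_1))\big],$$

where $L=m\delta$ and $x$ is the total input count in the bins. By (6), the intensity of $Y_G$ is within ρ of $\mathbb E\varphi(\min(x/L,\lambda_1))$. By Chebyshev's inequality and uniform continuity, this mean tends to $\varphi(\lambda)$ as $L\to\infty$, uniformly in $\lambda\le\lambda_1$. Take ρ small and $m$ large. ∎

To summarize, a transform is reproduced in four steps: 1) its impulses are moved to the points of a dense Poisson stream, and their number is approximated by a function of finitely many bin counts; 2) shifted copies of that stream are generated and used as clocks; 3) the bin counts are measured by (5) and decoded; 4) the result passes through the final counters, which by (7) limit the effect of rare failures.

## IV. CONCLUSIONS

We have determined what feedforward networks of one excitatory LIF neuron can do under Poisson background stimulation, when $V_0/h>1$ is not an integer. They approximate every causal transform of a stationary input of finite intensity. The minimal lag is zero for $V_0>2h$ and $\tau\ln\frac{h}{V_0-h}$ for $V_0<2h$. So a class of streams rich enough to describe all such networks must approximate all stationary streams of finite intensity. Also, without a bound on network size, count statistics of finite accuracy from a stationary stream cannot certify that its source contains inhibition, feedback or delays.

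The construction uses large networks and large weights, and it relies on the absence of a refractory period. It remains open how the least size grows with the accuracy, and what can be reproduced when a refractory period is fixed in advance.
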